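# Fast Langevin relaxation of diluted XY $p$-spin models ($p\ge3$) up to the XORSAT threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diluted $p$-spin model with $p\ge3$ and $\gamma N$ interactions, the core of the hypergraph appears at $\gamma_d$ and splits the Ising ground states into clusters, well before the satisfiability threshold $\gamma_c$. We show that the link between core and glassy behaviour does not extend to XY spins. For every fixed $\gamma<\gamma_c$, with high probability, their Langevin dynamics relaxes in time $(\log N)^{O(1)}$, simultaneously for all couplings and all positive temperatures. The threshold is sharp. For $\gamma>\gamma_c$ and uniformly random couplings, the relaxation time is exponential in $N$ with high probability at some temperature, which may depend on $N$ but is bounded away from zero. The main tool is a lower bound on the XORSAT matrix acting modulo 1. It implies that the least singular value of this matrix is at least $(\log N)^{-O(1)}$ for $\gamma<\gamma_c$.

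## I. Introduction

Random $p$-XORSAT is the standard solvable example of a glass transition on a sparse graph. Mézard, Ricci-Tersenghi and Zecchina [1] traced its two transitions to the core left by leaf removal. At $\gamma_d$ the core appears and the solutions split into clusters. At $\gamma_c$ it has as many constraints as variables and the solutions disappear. For $p=3$ these values are $0.818469$ and $0.917935$. Complete proofs came in [2–4], and the same thresholds and extensively separated clusters were later found over every finite field [5].

In [1], $\gamma_d$ is identified with the dynamic transition, where barriers and metastable states appear. How far can this identification be pushed? Leaf removal, and the recursion for the fraction of frozen spins, use a single property: any $p-1$ spins of a satisfied interaction determine the last one. This holds equally for angles, so the XY model has the same core and the same frozen fraction.

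Here we prove that its dynamic threshold is nevertheless $\gamma_c$. For $p\ge3$ and uniformly random couplings, the Langevin relaxation time, maximized over the temperature, is polylogarithmic below $\gamma_c$ and at least exponential above. The interval $\gamma_d<\gamma<\gamma_c$ thus gives an example with an extensive core and no glassy phase at any positive temperature.

The closest earlier work is a numerical cavity study by Marruzzo and Leuzzi [6] of four-spin clock models on random regular hypergraphs. At connectivity 4 they found that the dynamic temperature vanishes in the XY limit. On the mathematical side, least singular values are well understood for random biregular matrices [7]. For the XORSAT matrix between $\gamma_d$ and $\gamma_c$, we know of no earlier bound beyond the exponentially small one given by full rank and integrality.

The mechanism comes from the appendix of [1], where a spin is flipped together with a finite tree of other spins, called a seaweed. On the core such a tree never ends. A rotation, however, can be shared among the other $p-1$ spins of an interaction. We show that below $\gamma_c$ the squared amplitudes of these *fractional seaweeds* decay, on the core too. The result above $\gamma_c$ uses planting [8] and a continuity argument in the spirit of Auffinger, El Alaoui and Sellke [9].

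## II. Definition of the model and results

Fix $p\ge3$ and $\gamma>0$. Draw $M=\lfloor\gamma N\rfloor$ independent uniform $p$-subsets (hyperedges) of $N$ vertices, and let $A$ be the $M\times N$ incidence matrix. Spins $\theta_v$ and couplings $\phi_a$ belong to $\mathbb T=\mathbb R/\mathbb Z$, and

$$
\mathcal H(\theta)=\sum_{a=1}^M(1-\cos2\pi u_a),\qquad u=A\theta-\phi .
$$

Restricting spins and couplings to $\{0,\frac12\}$ gives the Hamiltonian of [1].

Let $\langle\cdot\rangle$ be the average under the Gibbs measure $\mu\propto e^{-\beta\mathcal H}d\theta$. The Langevin dynamics is $d\theta=-\beta\nabla\mathcal H\,dt+\sqrt2\,dB$. Its relaxation time $\tau$ and log-Sobolev time $\tau_{LS}$ are the least constants such that

$$
\operatorname{Var}_\mu f\le\tau\langle|\nabla f|^2\rangle,\qquad
\operatorname{Ent}_\mu f^2\le2\tau_{LS}\langle|\nabla f|^2\rangle
$$

for all Lipschitz $f$. One has $\tau\le\tau_{LS}$, and the entropy relative to $\mu$ decays at least as fast as $e^{-2t/\tau_{LS}}$ [10].

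We write $g(t)\propto e^{\beta\cos2\pi t}$ for the probability density on $\mathbb T$ associated with one interaction, and $\lambda_k$ for its Fourier coefficients. Positive constants $c,C$ depend only on $p,\gamma$ and may change from line to line. "W.h.p." means with probability tending to 1 as $N\to\infty$.

Let $m$ be the largest solution of $1-m=e^{-p\gamma m^{p-1}}$. Then

$$
\gamma_d=\inf\{\gamma:m>0\},\qquad
\gamma_c=\inf\{\gamma:m-p\gamma m^{p-1}+(p-1)\gamma m^p<0\}\le1 .
$$

We use two known facts [5, Theorems 1.1 and 1.6].

* **(F1)** For $\gamma<\gamma_c$ and each fixed prime $q$, w.h.p. $A$ has rank $M$ over $\mathbb F_q$. (The statement in [5] has a Poisson number of rows; apply it at a slightly larger density.)
* **(F2)** For $\gamma>\gamma_c$, w.h.p. the numbers of hyperedges and vertices in the core satisfy $M_c-N_c\ge cN$.

**Theorem 1.** *Let $\gamma<\gamma_c$. W.h.p., for all $\phi\in\mathbb T^M$ and all $0\le\beta<\infty$,*

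$$
c\,\lambda_1^2\,\frac{\log N}{\log\log N}\le\tau\le\tau_{LS}\le(\log N)^C .
$$

*Moreover, the zero-energy states form a connected torus of dimension $N-M$, and $\mathcal H$ has no other local minima.*

Since $\lambda_1>0$ for $\beta>0$, the upper bound cannot be replaced by a constant.

**Theorem 2.** *Let $\gamma>\gamma_c$ and let the $\phi_a$ be independent and uniform. There is a bounded deterministic sequence $\beta_N$ such that w.h.p. $\tau\ge e^{cN}$ at $\beta=\beta_N$.*

Let $\|t\|$ be the distance from $t$ to the nearest integer. For a vector $y$ over $\mathbb T$, let $\|y\|_0$ count its nonzero entries, and put $\|y\|_1=\sum\|y_a\|$ and $\|y\|_2^2=\sum\|y_a\|^2$. The Euclidean norm of a real vector is $|x|$. Theorem 1 rests on the following *stiffness bounds*.

**Theorem 3.** *Let $\gamma<\gamma_c$. W.h.p., for all $y\in\mathbb T^M$,*

$$
\|y\|_1\le C\|A^Ty\|_1, \tag{1}
$$

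$$
\|y\|_2\le\kappa\|A^Ty\|_2,\qquad \kappa=(\log N)^C. \tag{2}
$$

Applying (2) to small multiples of a real vector gives $|y|\le\kappa|A^Ty|$. This is the bound on the least singular value.

## III. Relaxation from the stiffness bounds

In this section we deduce Theorem 1 from (2). The idea is to separate the variables $u_a$ from the zero modes $\Gamma=\{\theta\in\mathbb T^N:A\theta=0\}$. Since $A$ has rank $M$, the $u_a$ are independent under $\mu$, with density $g$. Given $u$, the spins are uniform on a coset of $\Gamma$.

We use four standard properties of log-Sobolev times [10]. An isotropic Gaussian of variance $\sigma^2$ per coordinate has time $\sigma^2$. A product has the largest time of its factors. An $L$-Lipschitz map multiplies the time by at most $L^2$. Measures with density ratio in $[\frac12,\frac32]$ have times within a factor 3.

### A. A single interaction

For $0\le t<\frac12$ put $G(t)=\int_t^{1/2}g$. If $0\le s\le\frac12-t$, then

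$$
\cos2\pi t-\cos2\pi(t+s)=2\sin\pi(2t+s)\,\sin\pi s\ge8s^2 .
$$

Hence $\rho=g/G\ge c\sqrt{1+\beta}$. As $g\ge e^{-2\beta}$, we get $\log(1/G)\le\log\rho+2\beta\le C\rho^2$, that is, $g\ge cG\sqrt{\log(1/G)}$.

The standard Gaussian density, at the point with upper tail $G\le\frac12$, is at most $CG\sqrt{\log(1/G)}$. The increasing map that transports the Gaussian to $g$ on $(-\frac12,\frac12)$ is therefore $C$-Lipschitz. So the law of $u$ has log-Sobolev time at most $C$, uniformly in $\beta$.

### B. The zero modes

Let $\Pi$ be the orthogonal projection onto the real kernel of $A$. The characters $e^{2\pi iz\cdot\theta}$ of $\Gamma$ are indexed by the classes of $\mathbb Z^N/A^T\mathbb Z^M$.

Write $z=A^Ty+\Pi z$ with $y$ real. Changing the representative of the class, we may assume $|y_a|\le\frac12$ for all $a$. Since $A^Ty=-\Pi z$ modulo 1, Eq. (2) gives $|y|\le\kappa|\Pi z|$. Thus every class has a representative with

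$$
|z|\le\Lambda|\Pi z|,\qquad\Lambda=1+\kappa\sqrt{p\Delta}.
$$

Here $\Delta$ is the maximum degree, w.h.p. of order $\log N/\log\log N$, and we used $\|A\|_{\rm op}^2\le p\Delta$.

Take the Gaussian of variance $\sigma^2=\Lambda^2\log N$ on the real kernel and reduce it modulo 1. The nontrivial Fourier coefficients $e^{-2\pi^2\sigma^2|\Pi z|^2}$ of this measure on $\Gamma$ sum to at most

$$
\sum_{z\in\mathbb Z^N\setminus\{0\}}N^{-2\pi^2|z|^2}=o(1).
$$

Its density relative to Haar measure therefore lies in $[\frac12,\frac32]$. It is carried by the identity component, so $\Gamma$ is connected. It also follows that Haar measure on $\Gamma$ has log-Sobolev time at most $3\sigma^2$.

### C. Proof of Theorem 1

For smooth $f>0$, define $h$ by $h(A\theta-\phi)^2=\int_\Gamma f(\theta+\xi)^2d\xi$. By (2) and Cauchy–Schwarz,

$$
|\nabla h|^2\le\kappa^2|A^T\nabla h|^2\le\kappa^2\int_\Gamma|\nabla f(\theta+\xi)|^2d\xi .
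$$

Conditioning on $u$ gives

$$
\operatorname{Ent}f^2=\langle\operatorname{Ent}(f^2\mid u)\rangle+\operatorname{Ent}h^2\le(6\sigma^2+C\kappa^2)\langle|\nabla f|^2\rangle ,
$$

which is the upper bound. The zero-energy states are a coset of $\Gamma$. The map $\theta\mapsto u$ is open, so every local minimum of $\mathcal H$ has $u=0$.

For the lower bound, take a vertex $v$ of degree $\Delta$ and $f=\sum_{a\ni v}e^{2\pi i(\theta_v-u_a)}$. Adding $1/p$ to all spins preserves $\mu$ and multiplies $f$ by $e^{2\pi i/p}$, so $\langle f\rangle=0$. Independence of the $u_a$ gives $\langle|f|^2\rangle\ge\lambda_1^2\Delta^2$.

The function $f$ does not depend on $\theta_v$. With probability $1-O(1/N)$ no two vertices share three hyperedges, and then $|\nabla f|^2\le8\pi^2p\Delta$. Hence $\tau\ge\lambda_1^2\Delta/(8\pi^2p)$. ∎

## IV. Derivation of the stiffness bounds

Throughout this section $\gamma<\gamma'<\gamma_c$. Let $A'$ be obtained from $A$ by adding independent rows up to $M'=\lfloor\gamma'N\rfloor$.

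The idea is that an approximate solution of $A^Ty=0$ can take, essentially, only boundedly many values. It is then close to an approximate solution over a finite group, and these can be excluded using (F1). We proceed in four steps: (A) expansion of sets of hyperedges; (B) a bound uniform over finite alphabets; (C) passage to the circle, giving (1); (D) control of localized vectors by seaweeds, giving (2).

### A. Expansion

The factor graph joins each hyperedge to its $p$ vertices. We think of a hyperedge as $p$ ordered slots, each holding a vertex.

**Lemma 1.** *Let $e^{C_0}=2^{p+2}e$, and let $\eta=\eta(N)\in(0,1]$ satisfy $\eta\log N\to\infty$. W.h.p. every subgraph of the factor graph with $1\le k\le Ne^{-C_0/\eta}$ nodes has fewer than $(1+\eta)k$ edges.*

*Proof.* Fix $k$ nodes. They have at most $pk$ slots, and any $j$ of these all hold chosen vertices with probability at most $(k/N)^j$. The failure probability at size $k$ is thus at most

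$$
(2eN/k)^k\,2^{pk}(k/N)^{(1+\eta)k}=\big[2^{p+1}e(k/N)^\eta\big]^k .
$$

This is at most $2^{-k}$ and tends to zero for each fixed $k$, so the sum over $k$ tends to zero. ∎

Let $\partial S$ be the set of vertices covered by a set $S$ of hyperedges. The subgraph $S\cup\partial S$ has $p|S|$ edges and at most $(p+1)|S|$ nodes. Taking $\eta=1/(4p+4)$, we obtain a constant $\delta_0\in(0,\gamma)$ such that w.h.p.

$$
|\partial S|\ge(p-\tfrac54)|S|\qquad\text{whenever }|S|\le\delta_0N. \tag{3}
$$

For nonnegative weights $f_a$ we have

$$
\sum_v\max_{a\ni v}f_a=\int_0^\infty|\partial\{a:f_a>t\}|\,dt. \tag{4}
$$

The triangle inequality gives $\|(A^Ty)_v\|\ge2\max_{a\ni v}\|y_a\|-\sum_{a\ni v}\|y_a\|$. The same holds with $\|t\|$ replaced by the indicator of $t\ne0$. Sum over $v$ and use (3), (4) and $p-\frac52\ge\frac12$, as in [11]. The result is

$$
\|y\|_j\le2\|A^Ty\|_j\quad(j=0,1)\qquad\text{whenever }\|y\|_0\le\delta_0N. \tag{5}
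$$

Large sets expand too. With $\eta_0=(\gamma'-\gamma)\delta_0^p/2$, w.h.p.

$$
|\partial S|\ge(1+\eta_0)|S|\qquad\text{for all }S. \tag{6}
$$

Indeed, suppose (6) fails, and choose a violating $S$ as a function of $A$. By (3), $|S|>\delta_0N$, and (3) applied to a subset gives $|\partial S|\ge\delta_0N$. Then w.h.p. at least $\eta_0N$ of the added rows lie inside $\partial S$. The matrix $A'$ would have more than $|\partial S|$ rows supported on $\partial S$, contradicting (F1).

### B. Finite alphabets

Write $\mathbb Z_n=\frac1n\mathbb Z/\mathbb Z\subset\mathbb T$.

**Lemma 2.** *There is $\delta_1>0$, independent of $n$, such that for each fixed $n$, w.h.p. every $y\in\mathbb Z_n^M$ with $\|A^Ty\|_0\le\delta_1N$ satisfies $\|y\|_0\le2\|A^Ty\|_0$.*

*Proof.* We first find $\delta_2>0$ such that, for each fixed prime $q$, w.h.p.

$$
y\in\mathbb Z_q^M,\quad\|A^Ty\|_0\le\delta_2N\quad\Longrightarrow\quad\|y\|_0\le\delta_0N/2. \tag{7}
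$$

Generate $A$ by keeping a uniform set of $M$ rows of $A'$, and condition on an $A'$ of full rank over $\mathbb F_q$. For a set $E$ of at most $\delta_2N$ vertices, the space

$$
V_E=\{y\in\mathbb F_q^{M'}:\operatorname{supp}A'^Ty\subset E\}
$$

has dimension at most $\delta_2N$.

Regard the coordinates as linear forms on $V_E$. The set of coordinates vanishing at a given $y$ contains every coordinate in its span, so it is determined by a basis of at most $\delta_2N$ of them. (This is the linear case of zero-pattern counting [12].) Over all $E$ there are therefore at most $e^{2s(\delta_2)N}$ supports, where $s$ is the binary entropy.

A support larger than $\delta_0N/2$ lies among the kept rows with probability at most $(M/M')^{\delta_0N/2}$. So (7) holds once $\delta_2<\frac12$ and $4s(\delta_2)<\delta_0\log(\gamma'/\gamma)$.

Now set $\delta_1=\min\{\delta_2/(2p+1),\delta_0/4\}$ and use induction on $n$, the case $n=1$ being trivial. Let $q$ be a prime dividing $n$, and let $d=\|A^Ty\|_0\le\delta_1N$. By induction, $qy\in\mathbb Z_{n/q}^M$ has at most $2d$ nonzero entries. Setting those entries of $y$ to zero gives $y'\in\mathbb Z_q^M$ with $\|A^Ty'\|_0\le(2p+1)d$. By (7), $\|y\|_0\le\delta_0N/2+2d\le\delta_0N$, and (5) finishes the proof. ∎

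### C. Passage to the circle

For $y\in\mathbb Z_Q^M$ put $I_a=\log\big(M/\#\{b:y_b=y_a\}\big)$ and $J(y)=\sum_aI_a$. Thus $J/M$ is the entropy of the histogram of $y$.

**Lemma 3.** *There is $K_0$, independent of $Q$, such that for each fixed $Q$, w.h.p. every $y\in\mathbb Z_Q^M$ with $\|A^Ty\|_1\le(p+1)N/Q$ has $J(y)\le K_0N$.*

*Proof.* Fix $y$. We count the fillings of the $pM$ slots that satisfy both (6) and the bound on $A^Ty$. For each non-isolated vertex, mark one of its slots whose hyperedge has the largest $I_a$. By (4) and (6), the marked values of $I_a$ sum to at least $(1+\eta_0)J$.

Specify the set of non-isolated vertices, the set of marked slots and the vector $A^Ty$. This can be done in $e^{CN}$ ways with $C$ independent of $Q$, because $A^Ty$ is described by an integer vector of $\ell^1$ norm at most $(p+1)N$. If $k$ slots are marked, fill the others in at most $N^{pM-k}$ ways.

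By subtraction, these data determine for each non-isolated vertex the value $y_a$ at its marked slot. There are $pMe^{-I_a}$ slots with that value. So the data have at most $(pM)^ke^{-(1+\eta_0)J}$ admissible completions.

Each filling has probability at most $CN^{-pM}$, so the event for this $y$ has probability at most $e^{CN-(1+\eta_0)J}$. There are at most $(M+1)^Q$ histograms, and at most $e^J$ vectors with a given histogram. A union bound concludes, with $K_0=(C+1)/\eta_0$. ∎

**Lemma 4.** *For every $\delta>0$ there is $\varepsilon>0$ such that w.h.p. every $y\in\mathbb T^M$ with $\|A^Ty\|_1\le\varepsilon N$ has $\|y\|_1\le\delta N$.*

*Proof.* Choose, in this order,

$$
\zeta=\frac{\min(\delta,\delta_1)}{2p+7},\quad D=\Big\lceil\frac p\zeta\Big\rceil,\quad K=\lceil e^{K_0/\zeta}\rceil,\quad Q=\Big\lceil\frac{2(p+1)(2D)^K}{\zeta}\Big\rceil,\quad\varepsilon=\frac1Q .
$$

W.h.p. Lemma 3 holds for this $Q$, and Lemma 2 for all $n\le(2D)^K$.

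Round $y$ to the nearest $\hat y\in\mathbb Z_Q^M$. Then $\|A^T\hat y\|_1\le(p+1)N/Q$, so $J(\hat y)\le K_0N$. Call $a$ *rare* if $I_a>K_0/\zeta$. There are at most $\zeta N$ rare hyperedges, and on the others $\hat y$ takes at most $K$ values.

By Dirichlet's simultaneous approximation theorem, there is $n\le(2D)^K$ such that all these values are within $1/(2Dn)$ of $\mathbb Z_n$. Define $y'\in\mathbb Z_n^M$ by this rounding, with $y'_a=0$ for rare $a$.

At most $\zeta N$ vertices have degree above $D$, at most $p\zeta N$ lie in a rare hyperedge, and at most $\zeta N$ have $\|(A^T\hat y)_v\|\ge1/(2n)$. At every other vertex $\|(A^Ty')_v\|<1/n$, which forces $(A^Ty')_v=0$. Lemma 2 gives $\|y'\|_0\le2(p+2)\zeta N$. Therefore

$$
\|y\|_1\le\|y-\hat y\|_1+\|\hat y-y'\|_1+\|y'\|_0\le(2p+7)\zeta N\le\delta N.\qquad∎
$$

*Proof of (1).* Take $\delta=\delta_0/20$ in Lemma 4. Let $S$ index the $\lfloor\delta_0N\rfloor$ largest $\|y_a\|$, and let $t$ be the smallest of them. The entries outside $S$ contribute at most $tN$ to $\|y\|_1$. Applying (5) to the restriction of $y$ to $S$ gives

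$$
\|y\|_1\le2\|A^Ty\|_1+(2p+1)tN. \tag{8}
$$

Suppose $t>0$, and put $k_0=\lceil1/t\rceil\le2/t$. For $a\in S$, the average of $\cos2\pi ky_a$ over $1\le k\le k_0$ is at most $1/(2k_0t)\le\frac12$. Since $1-\cos2\pi x\le2\pi\|x\|$, some $k\le k_0$ has $\|ky\|_1\ge|S|/(4\pi)>\delta N$. By Lemma 4,

$$
\varepsilon N<\|A^T(ky)\|_1\le(2/t)\|A^Ty\|_1 .
$$

This bounds the last term of (8). ∎

### D. Fractional seaweeds

Eq. (1) alone would give (2) with $\kappa=C\sqrt N$. The loss comes from localized vectors, which we now treat with the geometry of the hypergraph.

Consider a hypertree whose root vertex is at level 0. A *seaweed of height $\ell$* assigns amplitudes $x_v\in[0,1]$ to the vertices of levels $0,\dots,\ell$. The root has amplitude 1, and

$$
\sum_{v'\in b\setminus\{v\}}x_{v'}\ge x_v
$$

for every child hyperedge $b$ of every vertex $v$ of level less than $\ell$. Its *weight* is the sum of $x_v^2$ over level $\ell$. Weighted trees play a related role in linear programming decoding [13].

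For $v\in a$, the *branch* of $(a,v)$ is the union of the non-backtracking walks $a,v,\dots$ of length at most $2\ell+1$ in the factor graph. When it is a tree, we root it at $v$ and regard $a$ as the parent of $v$. The following is proved in the Appendix.

**Lemma 5.** *There are $\ell=\Theta(\log\log N)$ and $B\le(\log N)^C$ such that w.h.p.:*

1. *every ball of radius $2\ell+1$ around a hyperedge has at most $B$ nodes;*
2. *every branch that is a tree carries a seaweed of height $\ell$ and weight at most $1/(4p)$.*

Put $f_a=\|y_a\|$ and $w_v=\|(A^Ty)_v\|$. Consider a tree branch starting from $a$, and let $\pi(v)$ be the parent hyperedge of $v$. For $v$ of level $j<\ell$, the triangle inequality bounds $f_{\pi(v)}$ by $w_v$ plus the sum of $f_b$ over its child hyperedges. Hence

$$
\sum_{\text{level }j}x_vf_{\pi(v)}\le\sum_{\text{level }j}w_v+\sum_{\text{level }j+1}x_vf_{\pi(v)} .
$$

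Iterating and applying Cauchy–Schwarz with the seaweed of Lemma 5, we get

$$
f_a^2\le2B\sum_{\text{levels}<\ell}w_v^2+\frac12\sum_{b\in F}f_b^2, \tag{9}
$$

where $F$ is the last layer of hyperedges in the branch. To sum (9) over many $a$, we need branches with disjoint last layers.

Set $L=4\ell+2$. For $v\in a\in S$, call $(a,v)$ *free for $S$* if every non-backtracking walk $a,v,\dots$ of length at most $L$ is self-avoiding and meets $S$ only in $a$. We claim that a nonempty set $S$ has a free pair whenever

$$
|S|\le s_N:=\left\lfloor\frac{Ne^{-2C_0(pL+1)}}{pL+1}\right\rfloor .
$$

Otherwise choose an offending walk for each of the $p|S|$ pairs, stopped at its first offence. In their union the elements of $S$ have degree $p\ge3$, and all other nodes have degree at least 2. The union has at most $(pL+1)|S|$ nodes and at least $|S|/2$ more edges than nodes. This contradicts Lemma 1 with $\eta=1/(2pL+2)$.

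Now let $S$ index the $s_N$ largest $f_a$. Removing one hyperedge at a time, we order it so that some $(a_i,v_i)$ is free for $\{a_i,a_{i+1},\dots\}$.

Each of these branches is a tree. Two different walks with the same endpoint would combine, after cancelling their common final part, into a non-backtracking walk from $a_i$ to itself of length at most $L$.

Their last layers are disjoint. Suppose $b$ belonged to those of $a_i$ and $a_j$, with $i<j$. Walk from $a_i$ to $b$ and on to $a_j$, cancelling backtracks. Both pieces have length $2\ell$ and $a_i\ne a_j$, so the first step $a_i,v_i$ survives. This contradicts freeness.

*Proof of (2).* Sum (9) over $S$. By Lemma 5(1), each $w_v^2$ occurs at most $B$ times. Outside $S$ we have $f_a\le\|y\|_1/s_N$. Therefore

$$
\|y\|_2^2\le2B^2\|A^Ty\|_2^2+\tfrac12\|y\|_2^2+\|y\|_1^2/s_N .
$$

By (1), $\|y\|_1^2\le CN\|A^Ty\|_2^2$. Since $L=O(\log\log N)$, we have $N/s_N\le(\log N)^C$, and (2) follows. ∎

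## V. Slow relaxation above $\gamma_c$

We now prove Theorem 2. An overconstrained core makes a planted state dominant at low temperature. Because $p\ge3$, a free-energy barrier separates this state from the paramagnet. We choose the temperature so that the state is subdominant but still lies behind the barrier.

For $X\subset\mathbb T^N$ put $Z(X)=\int_X\prod_ag(u_a)\,d\theta$, and $Z=Z(\mathbb T^N)$. Let $\mathbb P$ be the law of the disorder with uniform couplings, and $\mathbb P_\beta$ the law with independent couplings of density $g$. Tilting $\mathbb P$ by $Z$ gives the couplings of $\mathbb P_\beta$ shifted by $A\theta^*$, with $\theta^*$ uniform. This shift changes neither $Z$ nor $\tau$. So, for events $E$ determined by $(Z,\tau)$,

$$
\mathbb P_\beta(E)=\mathbb E[Z\,1_E]. \tag{10}
$$

Changing one hyperedge and its coupling changes $\log Z(X)$ by at most $2\beta$. For bounded $\beta$ and fixed $X$ of positive measure, McDiarmid's inequality gives, under either law,

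$$
\Pr\big(|\log Z(X)-\text{mean}|\ge t\big)\le2e^{-ct^2/N}. \tag{11}
$$

### A. The core at low temperature

Integrating over a leaf removes its hyperedge with a factor 1, so $Z$ equals the same integral on the core. We have $8\|t\|^2\le1-\cos2\pi t\le2\pi^2\|t\|^2$. Hence, uniformly in $\beta\ge4$,

$$
g(t)\ge c\sqrt\beta\,e^{-2\pi^2\beta\|t\|^2},\qquad\mathbb E_\beta\big[\beta\|\phi_a\|^2\big]\le C .
$$

Restrict the core spins to $\|\theta_v\|\le\beta^{-1/2}$ and apply the law of large numbers to $\sum_a\beta\|\phi_a\|^2$. For each fixed $\beta\ge4$, w.h.p. under $\mathbb P_\beta$,

$$
\log Z\ge\tfrac12(M_c-N_c)\log\beta-CN ,
$$

with $C$ independent of $\beta$. By (F2) we can fix $\beta_0$ such that $Z\ge e^N$ w.h.p. under $\mathbb P_{\beta_0}$. From now on $\beta\le\beta_0$.

### B. The barrier

Define the order parameter $R(\theta)\ge0$ by

$$
R^2=\sum_{k\ge1}2^{-k}|m_k|^2,\qquad m_k=\frac1N\sum_ve^{2\pi ik\theta_v}.
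$$

It is $C$-Lipschitz. For uniform $\theta$ its mean is at most $N^{-1/2}$, and one spin changes it by at most $2/N$. McDiarmid's inequality gives $\Pr(\sqrt NR\ge1+t)\le e^{-t^2/2}$, so

$$
\int e^{NR^2/4}d\theta\le C. \tag{12}
$$

The function $g$ is entire and bounded on horizontal strips, uniformly in $\beta\le\beta_0$. Thus $|\lambda_k|\le C2^{-p|k|}$. For fixed $\theta$,

$$
\mathbb E_\beta\,g(u_a)=1+2\operatorname{Re}\sum_{k\ge1}\lambda_k^2m_k^p+O(1/N)\le1+CR^p+C/N ,
$$

where the error accounts for the $p$ vertices being distinct. Since $p\ge3$, there is a constant $r\in(0,\frac12)$ such that $\mathbb E_\beta\prod_ag(u_a)\le Ce^{NR^2/8}$ whenever $R\le2r$.

Let $X_0=\{R\le r\}$, $X_1=\{r<R<2r\}$, $X_2=\{R\ge2r\}$ and $\alpha=r^2/8$. By (12),

$$
\mathbb E_\beta Z(X_0\cup X_1)\le C,\qquad\mathbb E_\beta Z(X_1)\le Ce^{-\alpha N}. \tag{13}
$$

The function $\psi_N(\beta)=N^{-1}\mathbb E_\beta\log Z(X_2)$ is continuous. By (12), $\psi_N(0)\le-8\alpha+o(1)$. By the choice of $\beta_0$, together with (11) and (13), $\psi_N(\beta_0)>0$ for large $N$. Choose $\beta_N\in(0,\beta_0)$ with $\psi_N(\beta_N)=-\alpha/2$.

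By (10), (11) and (13), with $\mathbb P_{\beta_N}$-probability at least $1-e^{-cN}$,

$$
Z\ge e^{-0.1\alpha N},\qquad Z(X_1)\le e^{-0.9\alpha N},\qquad e^{-0.6\alpha N}\le Z(X_2)\le e^{-0.4\alpha N}.
$$

On this event $\mu(X_0)\ge\frac12$. Take the test function equal to 0 on $X_0$, to 1 on $X_2$, and linear in $R$ between them. For large $N$ it gives

$$
\tau\ge\frac{\mu(X_0)\mu(X_2)}{C\mu(X_1)}\ge e^{\alpha N/4}.
$$

### C. Return to uniform couplings

By (13) and the bound on $Z(X_2)$, there is a constant $C_*$ with $\mathbb P_{\beta_N}(Z>C_*)\le\frac14$ for large $N$. By (10), $\mathbb P_{\beta_N}(Z<\frac14)\le\frac14$. Using (10) again, $\mathbb P(Z\ge\frac14)\ge1/(2C_*)$.

Eq. (11) then shows that $\log Z\ge-N^{2/3}$ w.h.p. under $\mathbb P$. A last use of (10) gives

$$
\mathbb P(\tau<e^{\alpha N/4})\le o(1)+e^{N^{2/3}}e^{-cN}=o(1).\qquad∎
$$

## VI. Conclusion and discussion

The clustering found in [1] holds over every finite field, but its dynamical interpretation stops short of the circle. For XY spins the core remains the relevant object. Slow relaxation, however, begins only when it becomes overconstrained.

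Theorem 1 also controls a quench. The uniform distribution has entropy at most $2\beta M$ relative to $\mu$. For $\gamma<\gamma_c$ and $\beta\le N$, Langevin dynamics from a random start therefore reaches equilibrium in time $(\log N)^{O(1)}$.

The same theorem limits the barriers of clock models, whose spins and couplings lie in $\mathbb Z_q$. Below $\gamma_c$, join two zero-energy states by a segment in the XY torus, and round it to $\mathbb Z_q$, updating one spin at a time. Along this path $\|u_a\|\le p/(2q)$, so $\mathcal H\le\pi^2p^2M/(2q^2)$. No extensive barrier between clusters can thus hold uniformly in $q$.

We have not determined the optimal power of $\log N$, nor the behaviour at $\gamma=\gamma_c$. Above $\gamma_c$ we expect slow relaxation at all sufficiently low temperatures, but we have proved it only at $\beta_N$.

## Appendix

Here we construct the seaweeds of Lemma 5. Fix $\gamma<\gamma_1<\gamma_2<\gamma_3<\gamma_c$ and $\epsilon=1/(4p)$. In the Poisson hypertree $\mathcal T(\gamma_i)$, each vertex has a Poisson$(p\gamma_i)$ number of child hyperedges, each with $p-1$ new vertices.

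**Bounded weight.** The first step uses the integrality of a determinant, as in Lück's approximation theorem [14]. Let $\Pi$ project onto the real kernel at density $\gamma_2$, and put $U=\{v:\Pi_{vv}<\omega\}$ for a small constant $\omega$.

Suppose $|U|\ge\epsilon N$. On adding rows up to density $\gamma_3$, w.h.p. at least $cN$ of them lie inside $U$, with $c$ independent of $\omega$. Each such row is within $p\sqrt\omega$ of the span of the earlier rows, and every row has length $\sqrt p$. The Gram determinant of all the rows is then at most $p^N(p^2\omega)^{cN}$, which is less than 1 for small $\omega$. By (F1) it is w.h.p. a positive integer. Hence $|U|<\epsilon N$ w.h.p.

For $v\notin U$, the kernel vector $\xi=\Pi e_v/\Pi_{vv}$ has $\xi_v=1$ and $|\xi|^2\le1/\omega$. On a tree neighbourhood of $v$, the amplitudes $\min(1,|\xi_{v'}|)$ form a seaweed. Neighbourhoods of fixed depth of a random vertex converge in law to those of $\mathcal T(\gamma_2)$. So, for every $j$, this tree has a seaweed of height $j$ and weight at most $1/\omega$ with probability at least $1-\epsilon$.

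**Decaying weight.** Obtain $\mathcal T(\gamma_1)$ from $\mathcal T(\gamma_2)$ by keeping each hyperedge with probability $\gamma_1/\gamma_2$ and taking the component of the root. A seaweed restricts to a seaweed, and its expected weight is multiplied by $(\gamma_1/\gamma_2)^j$. By Markov's inequality, with probability at least $1-2\epsilon$, $\mathcal T(\gamma_1)$ has a seaweed of height $j$ and weight at most

$$
W_j=\frac{(\gamma_1/\gamma_2)^j}{\epsilon\omega}.
$$

**Small failure probability.** Let $\ell_1=\lceil\log_2(2\log_2N)\rceil$. Let $\ell_2$ be the least positive integer with

$$
(5p^2)^{\ell_1}(\log N)\,W_{\ell_2}\le\frac1{4p},
$$

and set $\ell=\ell_1+\ell_2=\Theta(\log\log N)$.

Call a vertex at level $\ell_1$ of $\mathcal T(\gamma_1)$ *good* if its subtree has a seaweed of height $\ell_2$ and weight at most $W_{\ell_2}$. Call a vertex at a smaller level good if each of its child hyperedges has a good child. The probability $q_j$ of not being good at level $j$ satisfies

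$$
q_{\ell_1}\le\frac1{2p},\qquad q_j\le p\gamma_1q_{j+1}^{p-1}\le p\,q_{j+1}^2 .
$$

Hence $q_0\le2^{-2^{\ell_1}}\le N^{-2}$.

Let $n_j$ be the number of vertices at level $j$. A Poisson variable of mean at most $\nu$ exceeds $2\nu+3\log N$ with probability at most $N^{-3}$. Outside an event of probability $\ell N^{-3}$, we therefore have $n_{j+1}\le2p^2n_j+3p\log N$ for all $j<\ell$. This gives

$$
n_j\le(5p^2)^j\log N\qquad(j\le\ell). \tag{A1}
$$

If the root is good, pass amplitude 1 to one good child in each hyperedge met, down to level $\ell_1$. Continue from there with the seaweeds of the good vertices reached, and give amplitude 0 to all other vertices. Under (A1) the total weight is at most $n_{\ell_1}W_{\ell_2}\le1/(4p)$.

**The finite hypergraph.** Fix a hyperedge $a$, reveal its vertices, and choose one of them, $v$. Explore the hypergraph without $a$, breadth first from $v$, down to level $\ell$.

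After $k$ vertices have been processed, the unrevealed hyperedges are independent and uniform among those avoiding them. The number containing the next vertex is binomial, with at most $M$ trials and success probability $p/(N-k)$. For $k\le\sqrt N$ and large $N$, it is stochastically dominated by Poisson$(p\gamma_1)$. We can thus couple the exploration tree as a subtree of $\mathcal T(\gamma_1)$. Under (A1) the limit $\sqrt N$ is never reached.

If the branch of $(a,v)$ is a tree, it is obtained from the first $\ell$ levels of $\mathcal T(\gamma_1)$ by deleting hyperedges with their descendants. It therefore inherits the seaweed. The total failure probability over the $pM$ pairs is at most $pM(N^{-2}+\ell N^{-3})=o(1)$.

Finally, the ball of radius $2\ell+1$ around $a$ is covered by $a$ and its $p$ explorations, so (A1) bounds its size by $(\log N)^C$. This proves Lemma 5. ∎

## References

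[1] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, *Alternative solutions to diluted $p$-spin models and XORSAT problems*, arXiv (July 2002); J. Stat. Phys. **111**, 505 (2003).

[2] O. Dubois and J. Mandler, *The 3-XORSAT threshold*, FOCS (2002); B. Pittel and G. B. Sorkin, *The satisfiability threshold for $k$-XORSAT*, Combin. Probab. Comput. **25**, 236 (2016).

[3] D. Achlioptas and M. Molloy, *The solution space geometry of random linear equations*, arXiv:1107.5550.

[4] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, *The set of solutions of random XORSAT formulae*, Ann. Appl. Probab. **25**, 2743 (2015).

[5] P. Ayre, A. Coja-Oghlan, P. Gao and N. Müller, *The satisfiability threshold for random linear equations*, arXiv:1710.07497.

[6] A. Marruzzo and L. Leuzzi, *Multi-body quenched disordered XY and $p$-clock models on random graphs*, arXiv:1512.02153.

[7] V. Guruswami, P. Manohar and J. Mosheiff, *$\ell_p$-spread and restricted isometry properties of sparse random matrices*, arXiv:2108.13578.

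[8] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS (2008).

[9] A. Auffinger, A. El Alaoui and M. Sellke, *On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses*, arXiv:2506.02238.

[10] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chapter 5.

[11] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, *Combining geometry and combinatorics: a unified approach to sparse signal recovery*, Allerton (2008).

[12] L. Rónyai, L. Babai and M. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc. **14**, 717 (2001).

[13] S. Arora, C. Daskalakis and D. Steurer, *Message passing algorithms and improved LP decoding*, STOC (2009).

[14] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal. **4**, 455 (1994).
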